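\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bK}{\mbox{\boldmath $K$}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}

\begin{document}
\title{A Short Proof of the Coding Theorem for the Shannon Cipher System with a Capacity--Limited Key--Distribution Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav determined the achievable triples of distortion, cryptogram rate and equivocation for a finite--alphabet memoryless source, when the key reaches the receiver through a discrete memoryless channel. We give a shorter proof of this theorem, under the same assumptions and from the same textbook facts. The original proof has three separate chains of inequalities: one for each of the two converse bounds, and one for the security of the coding scheme. We replace all three by one double inequality, which is read off from the symmetry of the total correlation of three random variables. Applied to the channel output, it gives the whole converse. Applied to the one--time pad, it gives the matching security guarantee.
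\end{abstract}

\section{Introduction}

Shannon's theory of secrecy systems \cite{Shannon49} (see also \cite{Massey88}) relates the protection of a plaintext to the amount of key shared by the two legitimate parties. Yamamoto \cite{Yamamoto97} developed its rate--distortion counterpart. Merhav \cite{Merhav05} then asked what happens if the receiver sees the key only through a secure but noisy channel of capacity $C$, used $\lambda$ times per source symbol. For a finite--alphabet memoryless source and channel, he showed that reproduction within distortion $D$ requires a cryptogram of $R(D)$ bits per symbol, that this cryptogram must leak at least $\max\{R(D)-\lambda C,0\}$ bits per symbol, and that both limits can be approached together.

The proof in \cite{Merhav05} is elementary, but it treats the theorem as three different calculations. A chain of seven steps bounds the equivocation from above. A chain of eight steps bounds the rate from below, by redoing the rate--distortion converse with the channel output in the conditioning. A chain of six steps bounds from below the equivocation of a scheme made of a source code, a channel code and a one--time pad. We know of no simpler proof in the literature. Later extensions of the lossy cipher system, such as \cite{Merhav06},\cite{SC13},\cite{YLL16}, give both parties the same key, and so do not address the noisy key that the converse must handle.

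In this note, we show that the three calculations are one. Consider the plaintext, the cryptogram and any third random variable that is independent of the plaintext. Their total correlation is the sum of their entropies minus their joint entropy. Being symmetric, it can be written in three ways as a sum of two mutual informations. The first way displays what the cryptogram and the third variable together reveal about the plaintext. The second displays the leakage. The third is at most the length of the cryptogram. Both converse bounds follow when the third variable is the channel output, and the security of the scheme follows when it is the pad. No conditional information quantity is manipulated, and no single--letter argument has to be redone.

The ingredients are known. Total correlation and its decompositions are due to Watanabe \cite{Watanabe60}, and three--variable identities are a standard route to Shannon's bound on the key size \cite[Ch.~3]{Yeung08}. The argument closest to ours is that of Ho, Chan, Grant and Uduwerelle \cite{HCGU12}, for error--free, perfectly secret systems with a shared key. They exploit the symmetry between key and cryptogram, and their eq.~(57) is a special case of the identity used here. Bounding leakage by noting that the encoder's randomness can be recovered from the message and the wiretapper's observation goes back to Wyner \cite{Wyner75}, and is applied to the key in \cite{Merhav06}. The coding scheme is that of \cite{Merhav05}, with a small change that makes the channel code independent of the source code. Our contribution is the reduction of all three bounds to a single inequality.

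Section 2 describes the model and lists the textbook facts that we use. Section 3 contains the theorem and its proof. Section 4 draws two further conclusions from the same identity.

\section{Notation Conventions and Problem Definition}

Capital letters stand for random variables (RV's), and calligraphic letters for their alphabets, which are finite. We write $U^N=(U_1,\ldots,U_N)$ and $[a]_+=\max\{a,0\}$. Information is measured in bits, and $\oplus$ is bitwise addition modulo 2.

The model is that of \cite{Merhav05}. The plaintext $U^N$ consists of independent copies of an RV $U$. The key $\bK=(K_1,K_2,\ldots)$ is an infinite sequence of independent fair bits, independent of $U^N$. A discrete memoryless channel $P_{Y|X}$ is available for $n=\lambda N$ uses.\footnote{As in \cite{Merhav05}, $\lambda N$ is taken to be an integer. The proof is the same with $n=\lfloor\lambda N\rfloor$.} A code is given by three mappings, which produce the cryptogram, the channel input and the reproduction:
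\[
W^m=f_N(U^N,\bK)\in\{0,1\}^m,\quad X^n=g_N(\bK)\in\calX^n,\quad V^N=h_N(W^m,Y^n)\in\calV^N,
\]
where $Y^n$ is the channel output. The channel acts on $X^n$ alone. Hence $(U^N,W^m)\to X^n\to Y^n$ is a Markov chain, and $Y^n$ is independent of $U^N$.

Fix a distortion measure $d:\calU\times\calV\to[0,d_{\max}]$. We speak of an $(n,\lambda,D,R_c,h)$ code if
\[
\sum_{i=1}^N Ed(U_i,V_i)\le ND,\qquad m\le NR_c,\qquad H(U^N|W^m)\ge Nh.
\]
A triple of real numbers $(D,R_c,h)$ is {\it achievable} if, for every $\epsilon>0$, an $(n,\lambda,D+\epsilon,R_c+\epsilon,h-\epsilon)$ code exists for a sufficiently large $n$. It is convenient to work with the {\it leakage}
\[
L\dfn I(U^N;W^m),
\]
in terms of which the equivocation $H(U^N|W^m)$ equals $NH(U)-L$.

Let $C=\max_{P_X}I(X;Y)$ and $R(D)=\min\{I(U;V):\,Ed(U,V)\le D\}$, with $R(D)=\infty$ if the constraint cannot be met. Since the test channels $P_{V|U}$ form a compact set, on which $I(U;V)$ and $Ed(U,V)$ are continuous, $R(D+\epsilon)\to R(D)$ as $\epsilon\downarrow0$.

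We use Shannon's source and channel coding theorems in the following form \cite[Chs.~7 and 10]{CT06}. They make no reference to secrecy, and the proof in \cite{Merhav05} invokes every part of them as well.
\begin{itemize}
\item[(S)] If $\sum_{i}Ed(U_i,V_i)\le ND$, then $I(U^N;V^N)\ge NR(D)$. If $R(D)<\infty$, there are source codes $\phi:\calU^N\to\{0,1\}^m$, $\psi:\{0,1\}^m\to\calV^N$, with $1\le m=NR(D)+o(N)$, such that $\psi(\phi(U^N))$ has expected distortion at most $D+o(1)$ per symbol.
\item[(C)] Every channel input satisfies $I(X^n;Y^n)\le nC$. There are channel codes of length $n$ that carry $\ell=nC-o(n)$ bits with maximal error probability $o(1)$. (If $C=0$, take $\ell=0$.)
\end{itemize}

\section{Main Result}

The result to be proved is Theorem 1 of \cite{Merhav05}.

\begin{theorem}[Merhav]
In the model of Section 2, the achievable triples $(D,R_c,h)$ are exactly those that satisfy both
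\begin{itemize}
\item[(a)] $h\le H(U)-[R(D)-\lambda C]_+$, and
\item[(b)] $R_c\ge R(D)$.
\end{itemize}
\end{theorem}

\noindent
{\it Proof.} Consider any code and any finite--valued RV $Z$. In the total correlation
\[
H(U^N)+H(W^m)+H(Z)-H(U^N,W^m,Z),
\]
add and subtract the joint entropy of two of the three variables. The three choices of the pair give
\begin{equation}
\label{identity}
I(W^m;Z)+I(U^N;W^m,Z)=L+I(Z;U^N,W^m)=I(U^N;Z)+I(W^m;U^N,Z).
\end{equation}
If $Z$ is independent of $U^N$, the last expression is at most $H(W^m)\le m$. Thus, for every such $Z$,
\begin{equation}
\label{key}
I(U^N;W^m,Z)\;\le\;L+I(Z;U^N,W^m)\;\le\;m.
\end{equation}

For the converse part, take an $(n,\lambda,D+\epsilon,R_c+\epsilon,h-\epsilon)$ code and let $Z=Y^n$. By data processing, together with (S) and (C),
\[
I(U^N;W^m,Y^n)\ge I(U^N;V^N)\ge NR(D+\epsilon),\qquad
I(Y^n;U^N,W^m)\le I(Y^n;X^n)\le nC.
\]
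Therefore (\ref{key}) yields
\begin{equation}
\label{converse}
NR(D+\epsilon)\le\min\{L+nC,\;m\}.
\end{equation}
Since $0\le L\le N[H(U)-h+\epsilon]$ and $m\le N(R_c+\epsilon)$, dividing by $N$ and letting $\epsilon\downarrow 0$ gives (a) and (b).

For the direct part, assume (a) and (b), so that $R(D)<\infty$, and take the codes of (S) and (C). Send $(K_1,\ldots,K_\ell)$ with the channel code. Let $Z$ be this string, truncated or padded with zeros to length $m$, and set
\[
W^m=\phi(U^N)\oplus Z.
\]
The rate $m/N$ tends to $R(D)\le R_c$. The receiver forms $\hat Z$ in the same way from the decoded bits and outputs $\psi(W^m\oplus\hat Z)$. This equals $\psi(\phi(U^N))$ except with probability $o(1)$, and $d$ is bounded, so the expected distortion is at most $D+o(1)$ per symbol. Finally, $Z$ is independent of $U^N$, and $Z=W^m\oplus\phi(U^N)$ is a function of $(U^N,W^m)$. Hence $I(Z;U^N,W^m)=H(Z)=\min\{m,\ell\}$, and (\ref{key}) yields
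\[
L\le[m-\ell]_+=N[R(D)-\lambda C]_++o(N).
\]
By (a), the equivocation $NH(U)-L$ is at least $Nh-o(N)$. \hfill$\Box$

\section{Discussion}

We close with two by--products of (\ref{identity}). Neither is needed for Theorem 1.

\subsection{Dependence Between the Cryptogram and the Received Key}

One of the strategies contemplated in the Introduction of \cite{Merhav05} correlates the cryptogram with the key, so that the cryptogram helps to decode the key. Identity (\ref{identity}) shows the cost of any such correlation that survives the channel. In passing to (\ref{key}), we discarded the term $I(W^m;Z)$. Keeping it, the derivation of (\ref{converse}) gives, for every $(n,\lambda,D,R_c,h)$ code,
\[
NR(D)+I(W^m;Y^n)\le\min\{L+nC,\;m\}.
\]
Thus each bit of dependence between $W^m$ and $Y^n$ adds one bit to both of the lower bounds $m\ge NR(D)$ and $L\ge NR(D)-nC$. In particular, codes whose distortion tends to $D$ and whose rate tends to $R(D)<\infty$ must have $I(W^m;Y^n)=o(N)$. This term is the noisy--key analogue of the excess key consumption of \cite{HCGU12}.

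\subsection{Key Encoders with Access to the Plaintext}

Suppose that $X^n=g_N(\bK,U^N)$ is allowed. It is observed in \cite[Sec.~4.3]{Merhav05} that condition (a) is unaffected, and that $R_c=0$ suffices when $R(D)\le\lambda C$. In this wider class, $(D,R_c,h)$ is achievable if and only if (a) holds and
\[
R_c\ge[R(D)-\lambda C]_+.
\]

For necessity, note that the left inequality of (\ref{key}) did not use the independence of $Z$ and $U^N$, and that $(U^N,W^m)\to X^n\to Y^n$ is still a Markov chain. Hence $L\ge N[R(D+\epsilon)-\lambda C]_+$ as before. This gives (a), and since $m\ge L$, it also gives the bound on $R_c$.

For sufficiency, send $\phi(U^N)$, truncated or padded with zeros to length $\ell$, with the channel code. Let the cryptogram consist of the bits of $\phi(U^N)$ that are left over, unencrypted, or of one constant bit if there are none. The receiver recovers $\phi(U^N)$ except with probability $o(1)$, so the expected distortion is at most $D+o(1)$ per symbol. The length of the cryptogram, and therefore also the leakage, is at most $N[R(D)-\lambda C]_++o(N)$.

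\end{document}
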